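**Article**

Claude

*Autonomous unpublished manuscript*

# Sharp Bounds on the Number of Convexifications in Wolfe Type Duality for DC Programming with Regular DC Equality Constraints

**Abstract:** This paper examines how far the convexified Wolfe type dual of Xu and Li can be improved for nondifferentiable DC programs in $\mathbb R^d$ with DC inequalities and $r$ DC equalities. The first convex component of the objective is taken to be supercoercive. Firstly, the two multipliers of each equality are required to be complementary. Without any constraint qualification, the resulting dual value is an upper bound, and it is exact when the constraints are convexified at a solution. Then, for regular systems (compact feasible set and a Mangasarian-Fromovitz type condition), the gap is shown to be locally at most proportional to the linearization error. No other closed cone of multipliers has this property for all regular systems. Further, for a regular system and $k=d-r\ge1$, $O(\varepsilon^{-k/2})$ convexifications give a gap of at most $\varepsilon$ simultaneously for all objectives whose components are 1-Lipschitz on a fixed ball. If the feasible set has a $C^2$ piece with nondegenerate curvature, no family of duals with convex Lagrangians achieves a smaller order. If that piece also contains no segment, the original dual needs the order $\varepsilon^{-k}$.

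**Keywords:** DC programming; DC equality constraints; Wolfe and Mond-Weir type dual problems; complementary multipliers; lower bounds

## 1. Introduction

A basic operation in DC (difference of convex functions) programming is to replace the subtracted function by an affine minorant. For inequality constraints, this convexification gives convex inner approximations of the feasible set, on which duality formulas, optimality conditions and algorithms are built, see [2–4]. Xu and Li [1] applied it to DC equalities. They split each equality into two inequalities, convexified both, and formed Wolfe and Mond-Weir type duals of the resulting problem. Their zero duality gap theorem convexifies at exact solutions and assumes the basic constraint qualification (BCQ for short).

The two convexified inequalities are rarely compatible. For a sphere, they leave one point if the linearization point is feasible, and no point otherwise. Algorithms therefore add slack variables or penalties [5,6], whose values need not bound the optimal value from above. Rigorous upper bounds can be obtained topologically. Füllner, Kirst and Stein [7] apply Miranda's theorem on boxes. Lee, Turitsyn and Slotine [8] combine Brouwer's theorem with convex overestimators and concave underestimators, after splitting the variables and inverting a fixed matrix. Fixed point arguments are also classical in multiplier rules [9]. Our first question is whether such an argument can repair the dual of [1] away from exact solutions, and in how many ways.

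Our second question is how many convexifications are needed to make the gap small for all objectives. By Dudley's theorem [10], $O(\varepsilon^{-d/2})$ affine minorants approximate a Lipschitz convex function on a ball of $\mathbb R^d$ within $\varepsilon$. Arya, da Fonseca and Mount [11] refined Dudley's bound for thin convex bodies, and Pirani [12] bounds the number of cutting planes for a DC component by packing numbers. With $r$ equalities, one expects $k=d-r$ to take the place of $d$. However, the feasible set is nonconvex, and it may lie entirely in the set where the data are nondifferentiable.

In this paper, we answer both questions, normalizing the first component of the objective to be supercoercive. We require one of the two multipliers of each equality to vanish, and prove that the dual value is still an upper bound (Theorem 1). For regular systems, in the sense of Definition 2, the gap is at most proportional to the linearization error when this error is small (Theorem 2). We then show that this improvement cannot be carried further, in two senses.

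- The complementary multipliers form the only closed cone for which this estimate holds on all regular systems. Hence $2^r$ convex cones of multipliers are necessary, whereas for differentiable constraints the least number is $r+1$ (Theorem 3).
- For every regular system, $O(\varepsilon^{-k/2})$ convexifications serve all objectives whose components are 1-Lipschitz on a fixed ball (Theorem 4). If the feasible set has a curved point, in the sense of Definition 5, this order is optimal among all duals with convex Lagrangians. If the feasible set also contains no segment near that point, the dual of [1] needs the order $\varepsilon^{-k}$ (Theorem 5).

Compared with [1], the linearization point may be infeasible and BCQ is not used. Compared with [5–8], the bound involves no penalty parameter, box or splitting of the variables, and it comes with a matching lower bound. The proof of Theorem 4 adapts the method of [11], based on Macbeath regions and volume products, to a nonconvex feasible set.

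Section 2 fixes the notation and the dual problems. Section 3 treats complementary multipliers. Section 4 counts the convexifications, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B_t(x)$ for the closed ball, $M^\circ$ for the polar of a set $M$, and $a^\pm=\max\{0,\pm a\}$, componentwise for vectors. The conjugate and the subdifferential of a convex function $f$ are $f^*$ and $\partial f$. Standard convex calculus [13] is used freely, and $\inf\emptyset=+\infty$. Two classical theorems are needed.

- **Poincaré-Miranda theorem** [14]. Let $H:[0,1]^r\to\mathbb R^r$ be continuous, with $H_i\ge0$ on $\{t_i=0\}$ and $H_i\le0$ on $\{t_i=1\}$ for every $i$. Then $H$ has a zero.
- **John's theorem** [15]. For a compact convex set $U\subset\mathbb R^d$ with nonempty interior, there are a point $u$ and an ellipsoid $\mathcal E$ centered at $0$ with $u+\mathcal E\subseteq U\subseteq u+d\mathcal E$. If $U=-U$, one can take $u=0$. In that case $\operatorname{vol}U\cdot\operatorname{vol}U^\circ$ is bounded below by a positive constant depending only on $d$.

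Let $I=\{1,\dots,m\}$, $I_0=\{m+1,\dots,n\}$ and $r=n-m\ge1$. Let $\varphi,\psi,f_i,g_i:\mathbb R^d\to\mathbb R$ be convex, and put $h_i=f_i-g_i$. We study

$$
\text{(DC)}\qquad \inf\ \varphi(x)-\psi(x)\quad\text{s.t.}\quad h_i(x)\le0,\ i\in I,\qquad h_i(x)=0,\ i\in I_0 .
$$

Its feasible set is $\Omega$ and its value is $v$. We put $I(x)=\{i\in I:h_i(x)=0\}$ and

$$
\rho=\sum_{i\in I}h_i^++\sum_{i\in I_0}|h_i|,\qquad F=\sum_{i\in I\cup I_0}g_i+\sum_{i\in I_0}f_i .
$$

**Throughout, $\varphi$ is supercoercive**, that is, $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. This can be arranged without changing (DC), by adding $\|x\|^2$ to both $\varphi$ and $\psi$.

A *convexification* is a pair $\pi=(\beta,\gamma)$ with $\beta_i\in\operatorname{dom}g_i^*$ for $i\in I\cup I_0$ and $\gamma_i\in\operatorname{dom}f_i^*$ for $i\in I_0$. It defines the convex functions

$$
p_i=f_i-\langle\beta_i,\cdot\rangle+g_i^*(\beta_i),\quad i\in I\cup I_0,\qquad q_i=g_i-\langle\gamma_i,\cdot\rangle+f_i^*(\gamma_i),\quad i\in I_0 .
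$$

The Young inequality gives $h_i\le p_i$ and $-h_i\le q_i$. Hence the set $\Omega_\pi$ on which all $p_i$ and $q_i$ are nonpositive is a convex subset of $\Omega$. The *linearization error* is the sum of nonnegative terms

$$
E_\pi=\sum_{i\in I\cup I_0}(p_i-h_i)+\sum_{i\in I_0}(q_i+h_i).
$$

We write $\pi\in\Pi(y)$ if all $\beta_i\in\partial g_i(y)$ and all $\gamma_i\in\partial f_i(y)$. In this case

$$
E_\pi(x)=F(x)-F(y)-\Big\langle\sum\beta_i+\sum\gamma_i,\ x-y\Big\rangle . \tag{1}
$$

**Definition 1.** Let $\Lambda\subseteq\mathbb R^r_+\times\mathbb R^r_+$ be a nonempty closed cone, not necessarily convex. Multipliers $(\lambda,\mu)\in\mathbb R^n_+\times\mathbb R^r_+$ are *admissible* if $((\lambda_i)_{i\in I_0},\mu)\in\Lambda$. Put

$$
R_{\lambda,\mu}=\sum_{i\in I\cup I_0}\lambda_ip_i+\sum_{i\in I_0}\mu_iq_i,\qquad L=\varphi-\langle\alpha,\cdot\rangle+R_{\lambda,\mu}.
$$

The Wolfe and Mond-Weir type dual values are

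$$
\begin{aligned}
W_\Lambda(\pi)&=\inf_{\alpha\in\operatorname{dom}\psi^*}\Big\{\psi^*(\alpha)+\sup\{L(y):0\in\partial L(y)\}\Big\},\\
MW_\Lambda(\pi)&=\inf_{\alpha\in\operatorname{dom}\psi^*}\Big\{\psi^*(\alpha)+\sup\{\varphi(y)-\langle\alpha,y\rangle:0\in\partial L(y),\ R_{\lambda,\mu}(y)\ge0\}\Big\},
\end{aligned}
$$

where the suprema run over $y\in\mathbb R^d$ and admissible $(\lambda,\mu)$. We use the subscripts $+$ and $c$ for the cones

$$
\Lambda_+=\mathbb R^r_+\times\mathbb R^r_+,\qquad \Lambda_c=\{(\lambda,\mu)\in\Lambda_+:\lambda_i\mu_i=0\text{ for all }i\}.
$$

Since $L$ attains its minimum, the inner supremum in $W_\Lambda$ equals $\sup_{\lambda,\mu}\min L$.

**Remark 1.** The duals of [1] correspond to $\Lambda_+$. There, stationarity is written with the active inequalities only. We use the usual form with all inequalities, and the two agree when $I=\emptyset$. In [1] (Theorem 3), $\pi$ is computed at a solution of the inner problem and so varies with $\alpha$. Here $\pi$ is held fixed, which is why $W_+$ and $W_c$ turn out to be upper bounds.

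We end this section with a standard consequence of the quadratic penalty method.

**Lemma 1.** *Let $\chi,c_1,\dots,c_s:\mathbb R^d\to\mathbb R$ be convex, with $\chi$ supercoercive, and let $C=\{x:c_j(x)\le0\text{ for all }j\}$. The Wolfe dual of $\inf_C\chi$ has the value $\inf_C\chi$. If $C\neq\emptyset$, so does the Mond-Weir dual.*

**Proof.** By weak duality, the Mond-Weir value is at most the Wolfe value, which is at most $\inf_C\chi$. For $t\geq1$, let $y_t$ minimize $\chi+t\sum(c_j^+)^2$. The minimum $m_t$ is nondecreasing in $t$ and at most $\inf_C\chi$. With the multipliers $2tc_j^+(y_t)$, the point $y_t$ is feasible for both duals, and its Wolfe objective is at least $m_t$.

If $m_t\to\infty$, then $C=\emptyset$ and the Wolfe value is $+\infty$. Otherwise $(y_t)$ is bounded and $c_j^+(y_t)\to0$ for all $j$. Its cluster points then lie in $C$, so $\sup_t\chi(y_t)\ge\inf_C\chi$. $\square$

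## 3. Duality with Complementary Multipliers for (DC)

In this section, we keep only one convexified inequality from each equality. For $S\subseteq I_0$, let

$$
\Omega_\pi^S=\{x:\ p_i(x)\le0,\ i\in I\cup S,\quad q_i(x)\le0,\ i\in I_0\setminus S\}.
$$

None of these sets need be contained in $\Omega$, but together they locate a feasible point.

**Lemma 2.** *If $x_S\in\Omega_\pi^S$ for every $S\subseteq I_0$, then the convex hull of the points $x_S$ meets $\Omega$.*

**Proof.** For $t\in[0,1]^{I_0}$, consider the convex combination

$$
x(t)=\sum_{S\subseteq I_0}\Big(\prod_{i\in S}t_i\prod_{i\in I_0\setminus S}(1-t_i)\Big)x_S .
$$

For $i\in I$, convexity gives $h_i(x(t))\le p_i(x(t))\le0$. Let $i\in I_0$. If $t_i=1$, only sets containing $i$ have positive weight, so $h_i(x(t))\le p_i(x(t))\le0$. If $t_i=0$, only sets omitting $i$ have positive weight, so $h_i(x(t))\ge-q_i(x(t))\ge0$. The Poincaré-Miranda theorem gives $t$ with $h_i(x(t))=0$ for all $i\in I_0$. $\square$

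**Theorem 1.** *For every convexification $\pi$,*

$$
W_+(\pi)=\inf_{\Omega_\pi}(\varphi-\psi),\qquad W_c(\pi)=\inf_{\alpha\in\operatorname{dom}\psi^*}\Big\{\psi^*(\alpha)+\max_{S\subseteq I_0}\inf_{\Omega^S_\pi}(\varphi-\langle\alpha,\cdot\rangle)\Big\}, \tag{2}
$$

*and*

$$
v\le W_c(\pi)\le W_+(\pi). \tag{3}
$$

*Each of these two Wolfe type values, when it is less than $+\infty$, equals the corresponding Mond-Weir type value. If $\bar x$ solves (DC) and $\pi\in\Pi(\bar x)$, then equality holds throughout (3).*

**Proof.** By the Fenchel-Moreau theorem, every set $A$ satisfies

$$
\inf_A(\varphi-\psi)=\inf_{\alpha\in\operatorname{dom}\psi^*}\Big\{\psi^*(\alpha)+\inf_A(\varphi-\langle\alpha,\cdot\rangle)\Big\}. \tag{4}
$$

The cone $\Lambda_c$ is the union, over $S\subseteq I_0$, of the faces of $\Lambda_+$ on which $\lambda_i=0$ for $i\in I_0\setminus S$ and $\mu_i=0$ for $i\in S$. Thus Lemma 1 and (4) give (2). If a value in (2) is less than $+\infty$, the sets occurring in it are nonempty, and Lemma 1 gives the Mond-Weir assertion.

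By Lemma 2, $\inf_\Omega\chi\le\max_S\inf_{\Omega_\pi^S}\chi$ for every convex $\chi$. Together with (4), this proves $v\le W_c(\pi)$. The second inequality in (3) follows from $\Lambda_c\subseteq\Lambda_+$. Finally, if $\bar x$ is a solution and $\pi\in\Pi(\bar x)$, then $\bar x\in\Omega_\pi$, so $W_+(\pi)\le v$. $\square$

**Remark 2.** In [1] (Remark 5), the problem with the equalities $p_i=0$ is set aside as unrelated to (DC). A relation appears when all orientations are used. Let $\psi=0$, and let $v_S$ be the infimum of $\varphi$ subject to $p_i\le0$ on $I$, $p_i=0$ on $S$ and $q_i=0$ on $I_0\setminus S$. Clearly $v_S\ge\inf_{\Omega_\pi^S}\varphi$. The proof of Lemma 2 remains valid when $h_i$ is replaced by $p_i$ on $I\cup S$ and by $-q_i$ on $I_0\setminus S$, so $v_S\le W_c(\pi)$. Hence $W_c(\pi)=\max_Sv_S$.

To estimate the gap at other convexifications, we need a constraint qualification.

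**Definition 2.** The constraint system is *regular* if $\Omega$ is nonempty and compact and, for every $x\in\Omega$, the relations

$$
0\in\sum_{i\in I(x)\cup I_0}\nu_i\big(\partial f_i(x)-\partial g_i(x)\big),\qquad \nu_i\ge0\ \text{ for } i\in I(x),
$$

imply $\nu=0$.

For smooth data, this implication is the Mangasarian-Fromovitz condition. In general, it follows from Dolgopolik's quasidifferential version of that condition [16], and the two coincide when $I=\emptyset$. The error bound (6) below is known under the condition of [16]. We need the uniform estimate (5), which rests on Robinson's Slater point argument [17].

**Lemma 3.** *For a regular system, there are $\kappa\ge1$ and $\delta\in(0,1/\kappa]$ with the following property. If $\operatorname{dist}(x,\Omega)\le\delta$, then*

$$
\operatorname{dist}(x,\Omega_\pi^S)\le\kappa\big(\rho(x)+E_\pi(x)\big)\quad\text{for all }S\text{ and all }\pi\text{ with }E_\pi(x)\le\delta, \tag{5}
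$$

$$
\operatorname{dist}(x,\Omega)\le\kappa\rho(x). \tag{6}
$$

**Proof.** Suppose that (5) fails for all constants. Passing to a subsequence, we find a fixed $S$, points $x_j\to\bar x\in\Omega$ and convexifications $\pi_j=(\beta^j,\gamma^j)$ such that $E_{\pi_j}(x_j)\to0$ and

$$
\operatorname{dist}(x_j,\Omega^S_{\pi_j})>j\big(\rho(x_j)+E_{\pi_j}(x_j)\big). \tag{7}
$$

The components of $\pi_j$ are $E_{\pi_j}(x_j)$-subgradients at $x_j$ of finite convex functions. They are therefore bounded, and we may assume $\pi_j\to\bar\pi=(\bar\beta,\bar\gamma)\in\Pi(\bar x)$. Moreover,

$$
g_i^*(\beta_i^j)=\langle\beta_i^j,x_j\rangle-g_i(x_j)+o(1)\to g_i^*(\bar\beta_i),
$$

and likewise for $f_i^*$. Let $c_j$ and $\bar c$ be the maxima of the functions defining $\Omega_{\pi_j}^S$ and $\Omega_{\bar\pi}^S$. Then $c_j\to\bar c$ pointwise, $c_j\le\rho+E_{\pi_j}$ and $\bar c(\bar x)=0$.

The set $\partial\bar c(\bar x)$ is the convex hull of the sets $\partial f_i(\bar x)-\bar\beta_i$ for $i\in I(\bar x)\cup S$ and $\partial g_i(\bar x)-\bar\gamma_i$ for $i\in I_0\setminus S$. Each index occurs only once, so regularity gives $0\notin\partial\bar c(\bar x)$. Hence $\bar c(z)<0$ for some $z$, and there is $\sigma>0$ with $c_j(z)\le-\sigma$ for large $j$.

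Put $t_j=c_j^+(x_j)/(c_j^+(x_j)+\sigma)$. By convexity, $x_j+t_j(z-x_j)\in\Omega_{\pi_j}^S$. Therefore

$$
\operatorname{dist}(x_j,\Omega^S_{\pi_j})\le\sigma^{-1}\|z-x_j\|\big(\rho(x_j)+E_{\pi_j}(x_j)\big),
$$

which contradicts (7).

For (6), take $\pi\in\Pi(x)$. By (5), the ball $B_{\kappa\rho(x)}(x)$ meets every $\Omega_\pi^S$. By Lemma 2, it meets $\Omega$. $\square$

Whenever $\Omega$ is compact, we fix a closed ball $B\supseteq\Omega+B_1(0)$.

**Theorem 2.** *Let the system be regular, let $\varphi$ and $\psi$ be $\ell$-Lipschitz on $B$, and let $\bar x$ solve (DC). If $E_\pi(\bar x)\le\delta$, then*

$$
0\le W_c(\pi)-v\le2\ell\kappa E_\pi(\bar x).
$$

**Proof.** The first inequality is part of (3). Take $\alpha\in\partial\psi(\bar x)$, so that $\|\alpha\|\le\ell$. By (5), there are points $x_S\in\Omega_\pi^S$ with $\|x_S-\bar x\|\le\kappa E_\pi(\bar x)\le1$. The Young equality gives

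$$
\psi^*(\alpha)+\varphi(x_S)-\langle\alpha,x_S\rangle=\varphi(x_S)-\psi(\bar x)-\langle\alpha,x_S-\bar x\rangle\le v+2\ell\kappa E_\pi(\bar x).
$$

Now apply (2). $\square$

The following test objectives will be used several times:

$$
\varphi_z(x)=\|x-z\|+\big((\|x-z\|-\operatorname{diam}B)^+\big)^2,\qquad\psi=0,\qquad z\in B. \tag{8}
$$

The function $\varphi_z$ is supercoercive, jointly convex in $(x,z)$, and equal to $\|x-z\|$ on $B$. The corresponding optimal value is $\operatorname{dist}(z,\Omega)$.

**Example 1.** Take the single equality $f-g=0$ with $f(x)=\|x\|^2$ and $g=1$. For $\pi\in\Pi(y)$,

$$
p(x)=\|x\|^2-1,\qquad q(x)=1+\|y\|^2-2\langle y,x\rangle,\qquad p(x)+q(x)=\|x-y\|^2 .
$$

Thus $W_+(\pi)=+\infty$ whenever $y\notin\Omega$, however close $y$ is to a solution. For $y,z\in\Omega$ and the objective (8), we have $v=0$, and (2) gives

$$
W_+(\pi)=\|y-z\|,\qquad W_c(\pi)=\tfrac12\|y-z\|^2 .
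$$

For each $\alpha$, formula (2) for $W_c$ involves $2^r$ convex programs. We now ask whether another cone of multipliers could give the same accuracy.

**Definition 3.** A cone $\Lambda$ is *tight* for (DC) if, for every solution $\bar x$, there is $C>0$ such that $|W_\Lambda(\pi)-v|\le CE_\pi(\bar x)$ for all $y$ in a neighborhood of $\bar x$ and all $\pi\in\Pi(y)$.

**Theorem 3.** *Fix $r\ge1$, and consider all problems (DC) with $r$ equalities and a regular system, with $d$ and $m$ arbitrary.*

*(i) A closed cone $\Lambda\subseteq\Lambda_+$ is tight for all these problems if and only if $\Lambda=\Lambda_c$. This cone is not a union of fewer than $2^r$ convex sets.*

*(ii) The least number of closed convex subcones of $\Lambda_+$ whose union is tight for all these problems with differentiable $f_i,g_i$ is $r+1$.*

**Proof.** By (1), $E_\pi(\bar x)\to0$ uniformly over $\pi\in\Pi(y)$ as $y\to\bar x$. So $\Lambda_c$ is tight by Theorem 2. In Steps 1 and 2, we take $d=r$, $I=\emptyset$ and $\psi=0$.

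*Step 1. A tight cone is contained in $\Lambda_c$.* Suppose that $(\lambda,\mu)\in\Lambda\setminus\Lambda_c$, and put $a=\|\lambda\|_1$ and $b=\|\mu\|_1$. Then $\|\lambda-\mu\|_1<a+b$, so

$$
\lambda-\mu=\theta(a+b)\xi\quad\text{for some }\theta\in[0,1)\text{ and }\xi\text{ with }\|\xi\|_1=1 .
$$

Define

$$
f_i(x)=x_i+\theta\|x\|_\infty+\|x\|^2,\qquad g_i(x)=\|x\|^2 .
$$

Since $\theta<1$, we have $\Omega=\{0\}$. The set $\partial f_i(0)-\partial g_i(0)$ is the $\ell_1$-ball of radius $\theta$ about the unit vector $e_i$. A relation as in Definition 2 forces $\|\nu\|_1\le\theta\|\nu\|_1$, so the system is regular.

Choose $s\in\{-1,1\}^r$ with $\langle\xi,s\rangle=1$, and let $y=ts$ with $t>0$. Then $\beta_i=2y$ and $\gamma_i=e_i+\theta\xi+2y$ define an element $\pi$ of $\Pi(y)$, with

$$
p_i(x)=x_i+\theta\|x\|_\infty+\|x-y\|^2,\qquad q_i(x)=-x_i-\theta\langle\xi,x\rangle+\|x-y\|^2 .
$$

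Consequently,

$$
R_{\lambda,\mu}(x)=\theta a\big(\langle\xi,x\rangle+\|x\|_\infty\big)+(a+b)\|x-y\|^2\ge(a+b)\|x-y\|^2 .
$$

All positive multiples of $(\lambda,\mu)$ are admissible. Letting the factor tend to infinity gives $W_\Lambda(\pi)\ge\varphi(y)$. For $\varphi(x)=\langle s,x\rangle+\|x\|^2$, we obtain $W_\Lambda(\pi)-v\ge rt$, whereas $E_\pi(0)=2r^2t^2$. As $t\to0$, this contradicts tightness.

If $\lambda=\mu$, then $\theta=0$ and the data are smooth. So tightness for differentiable data already excludes all nonzero pairs $(\lambda,\lambda)$.

*Step 2. For a tight cone, the differences $\lambda-\mu$ are dense in $\mathbb R^r$.* Take the smooth data $f_i(x)=x_i$, $g_i=0$ and $\varphi(x)=\frac12\|x-w\|^2$, where $w\in\mathbb R^r$. For the only convexification, $p_i=x_i=-q_i$ and $E_\pi=0$. Minimizing the Lagrangian gives

$$
W_\Lambda(\pi)=v-\tfrac12\inf_{(\lambda,\mu)\in\Lambda}\|\lambda-\mu-w\|^2 .
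$$

By tightness, the infimum is zero.

*Step 3. Proof of (i).* The map $(\lambda,\mu)\mapsto\lambda-\mu$ is a homeomorphism of $\Lambda_c$ onto $\mathbb R^r$. By Steps 1 and 2, a closed tight cone is a closed dense subset of $\Lambda_c$, hence equal to it. The $2^r$ pairs of indicator vectors $(\mathbf 1_S,\mathbf 1_{I_0\setminus S})$ lie in $\Lambda_c$, and no midpoint of two distinct pairs does. This proves (i).

*Step 4. The lower bound in (ii).* Let $\Lambda_1\cup\dots\cup\Lambda_N$ be tight for differentiable data, with each $\Lambda_j$ a closed convex cone. By Step 1, the map $(\lambda,\mu)\mapsto\lambda-\mu$ vanishes on $\Lambda_j$ only at $0$. The image $K_j$ of $\Lambda_j$ is therefore a closed pointed convex cone. By Step 2, these images cover $\mathbb R^r$.

Choose $a_j$ with $\langle a_j,\cdot\rangle>0$ on $K_j\setminus\{0\}$. If $N\le r$, there is $w\ne0$ orthogonal to $a_1,\dots,a_{N-1}$ with $\langle a_N,w\rangle\le0$. This vector lies in no $K_j$. Hence $N\ge r+1$.

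*Step 5. The upper bound in (ii).* Let $w_0,\dots,w_r$ be the vertices of a simplex in $\mathbb R^r$ with $0$ in its interior and $\|w_l\|_1\le1$. Let $\Lambda_j$ be the convex cone generated by the pairs $(w_l^+,w_l^-)$ with $l\ne j$, and let $\Lambda=\bigcup_{j=0}^r\Lambda_j$.

Every $w\in\mathbb R^r$ equals $\lambda-\mu$ for some $(\lambda,\mu)\in\Lambda$. This pair has the form $(w^++\tau,w^-+\tau)$ with $\tau\in\mathbb R^r_+$. Since $p_i+q_i\ge0$, it follows that $W_\Lambda\ge W_c\ge v$.

Put $R^l=\sum_{i\in I_0}(w_{l,i}^+p_i+w_{l,i}^-q_i)$, so that $R^l\le\rho+E_\pi$, and let

$$
C_\pi^j=\{x:\ p_i(x)\le0,\ i\in I,\quad R^l(x)\le0,\ l\ne j\}.
$$

For $\bar x\in\Omega$ and $\pi\in\Pi(\bar x)$, we have $R^l(\bar x)=0$ and $\nabla R^l(\bar x)=\sum_iw_{l,i}\nabla h_i(\bar x)$. The vectors $w_l$ with $l\ne j$ are linearly independent. By regularity, no convex combination of the gradients of the active constraints of $C^j_\pi$ vanishes at $\bar x$.

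These are the facts used in the proof of (5), so (5) holds for the sets $C_\pi^j$, with new constants. Multipliers admissible for $\Lambda_j$ satisfy $R_{\lambda,\mu}\le0$ on $C_\pi^j$. Evaluating the Lagrangian at the point of $C^j_\pi$ nearest to a solution $\bar x$, as in Theorem 2, gives $W_\Lambda(\pi)\le v+CE_\pi(\bar x)$ for small $E_\pi(\bar x)$. $\square$

## 4. The Number of Convexifications for (DC)

In this section, $\Omega$ is nonempty and compact, and $k=d-r\ge1$. Constants may depend on the constraint system, but not on $\varepsilon$ or on the objective.

**Definition 4.** Let $\mathcal F$ be the class of pairs $(\varphi,\psi)$ of convex functions that are 1-Lipschitz on $B$, with $\varphi$ supercoercive. We denote by $N_c(\varepsilon)$ the least cardinality of a set $P$ of convexifications such that

$$
\min_{\pi\in P}W_c(\pi)\le v+\varepsilon\qquad\text{for all }(\varphi,\psi)\in\mathcal F .
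$$

The number $N_+(\varepsilon)$ is defined in the same way with $W_+$.

The set $P$ is chosen before the objective. For a single objective, one convexification at a solution suffices by Theorem 1.

We first bound the size of $\Omega$. The argument is of the kind used for singular sets of convex functions, see [18].

**Lemma 4.** *For a regular system and $0<t\le1$, the set $\Omega$ is covered by $O(t^{-k})$ balls of radius $t$ centered in $\Omega$.*

**Proof.** Let $H=\sum_{i\in I_0}\max\{f_i,g_i\}$. For $x\in\Omega$, choose $(\beta,\gamma)\in\Pi(x)$. Then $\partial H(x)$ contains the parallelepiped $Q_x=\sum_{i\in I_0}[\beta_i,\gamma_i]$. Its edges $\gamma_i-\beta_i$ are linearly independent by regularity. Since $\{(x,\pi):x\in\Omega,\ \pi\in\Pi(x)\}$ is compact, the sets $Q_x$ are uniformly bounded, and their $r$-dimensional volumes have a positive lower bound.

By monotonicity of $\partial H$, the distance between $x+Q_x$ and $x'+Q_{x'}$ is at least $\|x-x'\|$. Take points of $\Omega$ with mutual distances greater than $t$. The $t/2$-neighborhoods of the corresponding sets $x+Q_x$ are disjoint and lie in a fixed bounded set. Each has volume at least a constant times $t^k$. So there are $O(t^{-k})$ such points, and a maximal family gives the cover. $\square$

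If $F$ has a Lipschitz gradient, the next lemma follows from (1) and Lemma 4 with $t=\sqrt\varepsilon$. For nondifferentiable data, we pack sets in the primal and the dual space at the same time, following the idea of [11].

**Lemma 5.** *For a regular system and $0<\varepsilon\le\delta^2$, there is a set $P\subseteq\bigcup_y\Pi(y)$ with $|P|=O(\varepsilon^{-k/2})$ such that*

$$
\min_{\pi\in P}E_\pi(x)\le10\varepsilon\qquad\text{for all }x\in\Omega .
$$

**Proof.** The function

$$
F+\rho=\sum_{i\in I}\max\{f_i,g_i\}+2\sum_{i\in I_0}\max\{f_i,g_i\}
$$

is convex. Hence $G=2F+\rho+\|\cdot\|^2$ and $G-F$ are convex, and $G$ is supercoercive. Put

$$
\Gamma(x,u)=G(x)+G^*(u)-\langle u,x\rangle\ge0 .
$$

For $x\in\Omega$, define

$$
M_x=\{z:G(x+z)+G(x-z)-2G(x)\le\varepsilon\},\qquad U_x=\{u:\Gamma(x,u)\le\varepsilon\}.
$$

*Step 1. Location of these sets.* The set $M_x$ is closed, convex and symmetric, with $0$ in its interior. Since $F$ is convex and $\rho(x)=0$, every $z\in M_x$ satisfies

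$$
\rho(x+z)+\rho(x-z)+2\|z\|^2\le\varepsilon .
$$

Thus $\|z\|\le\delta$, and (6) gives $\operatorname{dist}(x+z,\Omega)\le\kappa\varepsilon$. By Lemma 4, all the sets $x+M_x$ lie in one set of volume $O(\varepsilon^{d-k})=O(\varepsilon^r)$.

The set $U_x$ is the $\varepsilon$-subdifferential of $G$ at $x$. These sets are compact and convex, and they lie in a ball independent of $x\in\Omega$ and $\varepsilon\le1$.

*Step 2. A lower bound for $U_x$.* Fix $u^0\in\partial G(x)$, and put

$$
\widetilde G(z)=G(x+z)-G(x)-\langle u^0,z\rangle\ge0 .
$$

Let $z$ be a boundary point of $M_x$, so that $\widetilde G(z)+\widetilde G(-z)=\varepsilon$. After changing the sign of $z$ if necessary, $\widetilde G(z)\ge\varepsilon/2$.

Take $\xi\in\partial\widetilde G(z)$. Then $\langle\xi,z\rangle\ge\widetilde G(z)$, so $s=\varepsilon/(2\langle\xi,z\rangle)$ lies in $(0,1]$. For every $z'$,

$$
\widetilde G(z')\ge s\widetilde G(z')\ge s\langle\xi,z'-z\rangle=\langle s\xi,z'\rangle-\varepsilon/2 .
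$$

Hence $u^0+s\xi\in U_x$. Since also $u^0\in U_x$, the support function of the symmetric set $U_x-U_x$ is at least $\varepsilon/2$ at $\pm z$. As $z$ was an arbitrary boundary point, $U_x-U_x\supseteq\frac\varepsilon2M_x^\circ$.

In particular, $U_x$ has nonempty interior. John's theorem gives $u_x$ and $\mathcal E$ with $u_x+\mathcal E\subseteq U_x$ and $U_x-U_x\subseteq2d\mathcal E$. Therefore

$$
u_x+Z_x\subseteq U_x,\qquad\text{where }Z_x=\frac{\varepsilon}{4d}M_x^\circ . \tag{9}
$$

For $z\in M_x$, we have $\Gamma(x+z,u_x)+\Gamma(x-z,u_x)\le\varepsilon+2\Gamma(x,u_x)$. Thus

$$
\Gamma(\cdot,u_x)\le3\varepsilon\quad\text{on }x+M_x . \tag{10}
$$

*Step 3. An overlap estimate.* Let $x,y\in\Omega$. We claim that $\Gamma(x,u_y)\le10\varepsilon$ in each of the following cases:

- $x+\frac12M_x$ meets $y+\frac12M_y$;
- $u_x+\frac12Z_x$ meets $u_y+\frac12Z_y$.

In the first case, write a common point as $x+z$ with $2z\in M_x$. The function $A=\Gamma(\cdot,u_y)-\Gamma(\cdot,u_x)$ is affine. By (10), $A(x+z)\le3\varepsilon$ and $A(x+2z)\ge-3\varepsilon$. Hence

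$$
A(x)=2A(x+z)-A(x+2z)\le9\varepsilon,
$$

and $\Gamma(x,u_y)=A(x)+\Gamma(x,u_x)\le10\varepsilon$.

In the second case, write a common point as $u_y+b$ with $2b\in Z_y$. The function $A=\Gamma(x,\cdot)-\Gamma(y,\cdot)$ is affine. By (9), $A(u_y+b)\le\varepsilon$ and $A(u_y+2b)\ge-\varepsilon$. Hence $A(u_y)\le3\varepsilon$, and $\Gamma(x,u_y)\le4\varepsilon$.

*Step 4. Counting.* Choose $x_1,x_2,\ldots\in\Omega$ successively, as long as possible, so that $\Gamma(x_j,u_{x_i})>10\varepsilon$ for all $i<j$. By Step 3, the sets $x_j+\frac12M_{x_j}$ are pairwise disjoint, and so are the sets $u_{x_j}+\frac12Z_{x_j}$. Let $a_j$ and $b_j$ be their respective volumes.

Step 1 gives $\sum a_j=O(\varepsilon^r)$ and $\sum b_j=O(1)$. The volume product bound gives $a_jb_j\ge c\varepsilon^d$, with $c>0$ depending only on $d$. After $N$ choices, the Cauchy-Schwarz inequality yields

$$
N\sqrt{c\varepsilon^d}\le\sum_{j\le N}\sqrt{a_jb_j}\le\Big(\sum_{j\le N} a_j\Big)^{1/2}\Big(\sum_{j\le N} b_j\Big)^{1/2}=O(\varepsilon^{r/2}).
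$$

So the process stops after $O(\varepsilon^{-k/2})$ choices. Every $x\in\Omega$ then satisfies $\Gamma(x,u_{x_j})\le10\varepsilon$ for some $j$.

*Step 5. Recovering the convexifications.* Since $G$ is supercoercive, $u_{x_j}\in\partial G(y_j)$ for some $y_j$. By the sum rule,

$$
u_{x_j}=\sum\beta_i+\sum\gamma_i+u',\qquad\text{with }\pi_j=(\beta,\gamma)\in\Pi(y_j),\quad u'\in\partial(G-F)(y_j).
$$

By (1) and the convexity of $G-F$, every $x$ satisfies

$$
E_{\pi_j}(x)\le G(x)-G(y_j)-\langle u_{x_j},x-y_j\rangle=\Gamma(x,u_{x_j}).
$$

The convexifications $\pi_j$ form the required set. $\square$

**Theorem 4.** *For every regular system, as $\varepsilon\to0$,*

$$
N_c(\varepsilon)=O(\varepsilon^{-k/2}),\qquad N_+(\varepsilon)=O(\varepsilon^{-k}).
$$

**Proof.** Apply Lemma 5 with $\varepsilon/(20\kappa)$ in place of $\varepsilon$. Given an objective in $\mathcal F$ with a solution $\bar x$, some $\pi\in P$ has $E_\pi(\bar x)\le\varepsilon/(2\kappa)$. For small $\varepsilon$, Theorem 2 gives $W_c(\pi)\le v+\varepsilon$.

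For the second bound, take the centers $x_j$ from Lemma 4 with $t=\varepsilon/2$, and choose $\pi_j\in\Pi(x_j)$. Then $x_j\in\Omega_{\pi_j}$, so $W_+(\pi_j)\le(\varphi-\psi)(x_j)$. For a center nearest to $\bar x$, this is at most $v+\varepsilon$. $\square$

We turn to the lower bounds. They depend only on the set $\Omega$, and not on its description.

**Definition 5.** A point of $\Omega$ is *curved* if, after a rigid motion taking it to $0$, the set $\Omega$ coincides near $0$ with the graph of a $C^2$ map $\omega$ from a neighborhood of $0\in\mathbb R^k$ to $\mathbb R^r$, whose first component has a nonsingular Hessian $\nabla^2\omega_1(0)$.

The Hessian is allowed to be indefinite. At a curved point, let $\sigma$ be its least singular value. Choose $\eta>0$ so that the graph description holds in $B_{2\eta}(0)$ and $\omega$ is defined and $\ell$-Lipschitz on $\{\|y\|\le2\eta\}$. Then choose a closed ball $D\subset\mathbb R^k$ about $0$ such that the graph over $D$ lies in $B_\eta(0)$ and

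$$
\|\nabla^2\omega_1(y)-\nabla^2\omega_1(0)\|\le\frac{\sigma}{2k},\qquad y\in D, \tag{11}
$$

in the operator norm. The next lemma is an elementary sublevel set estimate, in the spirit of [19].

**Lemma 6.** *There is $C>0$ with the following property. If $0<\varepsilon\le\eta$ and $K\subseteq\Omega+B_\varepsilon(0)$ is closed and convex, then the set $Y=\{y\in D:(y,\omega(y))\in K\}$ has $k$-dimensional volume at most $C\varepsilon^{k/2}$.*

**Proof.** We may assume that the compact set $Y$ lies in no hyperplane. Let $T$ be a simplex of maximal volume with vertices in $Y$. By maximality, the barycentric coordinates of points of $Y$ are at most $1$ in absolute value. So $\operatorname{vol}Y\le2^kk!\operatorname{vol}T$.

Let $a$ be the affine map that agrees with $\omega$ at the vertices of $T$. For $y\in T$, the point $(y,a(y))$ lies in $K\cap B_\eta(0)$. It is thus within $\varepsilon$ of a point $(y',\omega(y'))\in B_{2\eta}(0)$. Hence $w=\omega_1-a_1$ satisfies $|w|\le(1+\ell)\varepsilon$ on $T$.

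By John's theorem, $T$ contains a box $b+\sum_i[0,2l_i]e_i$, for some orthonormal basis $(e_i)$, with $\prod_il_i\ge c\operatorname{vol}T$ and $c>0$ depending only on $k$. For all $i,j$, including $i=j$, put

$$
A_{ij}=\frac{w(b+l_ie_i+l_je_j)-w(b+l_ie_i)-w(b+l_je_j)+w(b)}{l_il_j}.
$$

Then $|A_{ij}|\le4(1+\ell)\varepsilon/(l_il_j)$. On the other hand, $A_{ij}$ is an average of $\langle\nabla^2\omega_1e_i,e_j\rangle$ over points of $D$. By (11), the matrix $A$ is within $\sigma/2$, in the operator norm, of the matrix of $\nabla^2\omega_1(0)$ in this basis. Therefore

$$
\Big(\frac\sigma2\Big)^k\le|\det A|\le\frac{k!\,\big(4(1+\ell)\varepsilon\big)^k}{\prod_il_i^2}.
$$

Thus $\prod_il_i=O(\varepsilon^{k/2})$, which proves the lemma. $\square$

For any nonempty family $\mathcal R$ of convex functions $\mathbb R^d\to\mathbb R\cup\{+\infty\}$, define the *dual with convex Lagrangians*

$$
V_{\mathcal R}(\varphi)=\sup_{R\in\mathcal R}\ \inf_x\{\varphi(x)+R(x)\}.
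$$

For $\psi=0$, this includes $W_\Lambda(\pi)$ for every cone $\Lambda$, every $\pi$ and every DC description of $\Omega$. It also includes convex penalty subproblems and convex subproblems with relaxed constraints. We obtain a lower bound by counting convex pieces, an idea also used for mixed-integer convex formulations [20].

**Theorem 5.** *Let $\Omega$ be compact and have a curved point. There is $c>0$ such that the following hold for all small $\varepsilon>0$.*

*(i) If families $\mathcal R_1,\dots,\mathcal R_N$ satisfy*

$$
\Big|\min_{j\le N}V_{\mathcal R_j}(\varphi)-\min_\Omega\varphi\Big|\le\varepsilon\qquad\text{for all }(\varphi,0)\in\mathcal F, \tag{12}
$$

*then $N\ge c\,\varepsilon^{-k/2}$. In particular, $N_c(\varepsilon)\ge c\,\varepsilon^{-k/2}$.*

*(ii) If, in addition, $\Omega$ contains no nondegenerate segment in some neighborhood of the curved point, then $N_+(\varepsilon)\ge c\,\varepsilon^{-k}$.*

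**Proof.** (i) Use the objectives (8), and put

$$
K_j=\{z\in B:V_{\mathcal R_j}(\varphi_z)\le\varepsilon\}.
$$

Partial minimization and suprema preserve convexity, so each $K_j$ is convex. Since $\min_\Omega\varphi_z=\operatorname{dist}(z,\Omega)$, condition (12) gives

$$
\Omega\subseteq\bigcup_{j\le N}K_j\subseteq\Omega+B_{2\varepsilon}(0).
$$

Applying Lemma 6 to the closures of the $K_j$, we obtain $\operatorname{vol}D\le NC(2\varepsilon)^{k/2}$. By (3), any set $P$ as in Definition 4 yields families satisfying (12), which gives the bound on $N_c$.

(ii) Choose $\eta$, and then $D$, so small that $\Omega\cap B_{2\eta}(0)$ contains no segment. Each $\Omega_\pi$ is a convex subset of $\Omega$, so it has at most one point in this ball. For the objective (8), formula (2) gives $W_+(\pi)=\operatorname{dist}(z,\Omega_\pi)$. Hence, for $\varepsilon\le\eta$, the graph over $D$ is covered by $N_+(\varepsilon)$ balls of radius $\varepsilon$. Projecting onto $\mathbb R^k$ and comparing volumes proves (ii). $\square$

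Theorems 4 and 5 together give the exact orders.

**Corollary 1.** *Let the system be regular, and let $\Omega$ have a curved point near which it contains no segment. Then, as $\varepsilon\to0$,*

$$
N_+(\varepsilon)=\Theta\big(\varepsilon^{-(d-r)}\big),\qquad N_c(\varepsilon)=\Theta\big(\varepsilon^{-(d-r)/2}\big).
$$

For all $k,r\ge1$, these hypotheses hold for the system $\|x\|^2=1$, $x_i=0$ for $k+2\le i\le d$. The last example shows that regularity cannot be replaced by the relaxed constant rank constraint qualification (RCRCQ) of [21], whose nonsmooth version is used in [1].

**Example 2.** Let $d\ge2$, and impose the equality of Example 1 twice, so that $I_0=\{1,2\}$ and $h_1=h_2$. The gradients have rank one near the sphere $\Omega$, so RCRCQ holds. For every $\pi$,

$$
\Omega_\pi^{\{1\}}\subseteq\{h_1\le0\}\cap\{h_2\ge0\}=\Omega .
$$

This convex set has at most one point, and $W_c(\pi)\ge\operatorname{dist}(z,\Omega_\pi^{\{1\}})$ for the objective (8). Hence $N_c(\varepsilon)\ge c\,\varepsilon^{-(d-1)}$ for some $c>0$. With a single copy of the equality, Corollary 1 gives $N_c(\varepsilon)=\Theta(\varepsilon^{-(d-1)/2})$.

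## 5. Conclusions

We restricted the Wolfe and Mond-Weir type duals of [1] to complementary multipliers. The Wolfe type value remains an upper bound, see Theorem 1, and for regular systems its gap is controlled by the linearization error, see Theorem 2. No other closed cone of multipliers achieves this for all regular systems, see Theorem 3. For regular systems with a curved point near which there are no segments, the restriction halves the exponent in the number of convexifications, and no family of duals with convex Lagrangians lowers it further, see Theorems 4 and 5. Two questions remain: (i) How do the constants in Theorem 4 depend on $d$ and $r$? (ii) What is the exact order of $N_c(\varepsilon)$ for a regular system whose feasible set has no curved point?
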